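# A SHORT CONVERGENCE PROOF FOR A REGULARIZED DESCENT METHOD IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Ali's theorem on the strong convergence of a combined regularization and descent method. The theorem concerns solvable convex optimization problems in reflexive Banach spaces, with a uniformly convex regularizer and with Lipschitz continuous gradients of the cost function and the regularizer. The proof makes no use of the solutions of the perturbed problems. It also shows that the inner tolerance $\varepsilon^{1+\delta}$, $\delta>0$, can be relaxed to $o(\sqrt{\varepsilon})$, where $\varepsilon$ is the regularization parameter.

## 1. Introduction

Let $D$ be a nonempty closed convex set in a real reflexive Banach space $E$, and let $f:E\to\mathbb R$ be a convex function. We are concerned with the problem

$$\min_{x\in D} f(x). \tag{1.1}$$

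Even when (1.1) is solvable, its minimizing sequences need not converge in norm. Tikhonov regularization (see [11, 12]) remedies this by passing to the functions $f+\varepsilon\varphi$, where $\varphi$ is uniformly convex and $\varepsilon\to0$. Their minimizers $x^\varepsilon$ over $D$ converge strongly to a solution, but an implementable method can spend only finitely many steps on each $\varepsilon$.

Developing an approach of Konnov, Kum, and Lee [5], Ali [1] proposed such a method for $f$ and $\varphi$ with Lipschitz continuous gradients. For each $\varepsilon$, it performs descent steps with partial linearization (see [8, 10]) until the direction has norm at most $\varepsilon^{1+\delta}$. The main result, [1, Theorem 4.2], states that every stage is finite and that the outputs converge strongly to the solution of (1.1) with the least value of $\varphi$.

The proof in [1] is built around the points $x^\varepsilon$. It establishes their convergence, their fixed point characterization, an error bound for the distance to them, the continuity of the direction map, and the convergence of the inner iterations to $x^\varepsilon$. We know of no other proof in this generality. The closest later work is that of Konnov [4], which treats two-level gradient projection and conditional gradient methods in Hilbert spaces with $\varphi(x)=\|x\|^2/2$. There, finiteness of the stages follows directly from a uniform decrease of the perturbed function, while strong convergence again rests on an error bound and the convergence of $x^\varepsilon$. The analysis of a single-level method by May [7] also uses these points.

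In this paper, we prove Ali's theorem without any of the five intermediate results just listed. Two observations suffice.

- The *length* of an accepted step is bounded away from zero until the stopping test is met. This makes each stage finite, with no need to bound the directions from above.
- The solution of the linearized problem, which the method computes anyway, can be compared directly with the desired solution of (1.1). One passage to a weak limit then gives strong convergence.

The tools are classical. The first observation follows the sufficient decrease analysis of Ortega and Rheinboldt [9, Section 14.2]. The second uses a version of the three-point inequality for proximal gradient steps (cf. [2, Lemma 2.3]) and the usual weak limit argument of regularization theory [12], which is applied to $x^\varepsilon$ in [1]. Our contribution is the shorter route through these tools and the weaker stopping rule that results.

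## 2. Regularization by uniformly convex functions

We work under the hypotheses of [1, Theorem 4.2].

- **(A1)** $D$ is a nonempty closed convex subset of a real reflexive Banach space $E$.
- **(A2)** $f:E\to\mathbb R$ is convex and differentiable, and $\nabla f:E\to E^*$ has a Lipschitz constant $L_f>0$.
- **(A3)** The set $D^*$ of solutions of (1.1) is nonempty.
- **(B)** $\varphi:E\to\mathbb R$ is uniformly convex and differentiable, and $\nabla\varphi$ has a Lipschitz constant $L_\varphi>0$.

Uniform convexity (see [6]) means that

$$\varphi(\lambda u+(1-\lambda)y)\le\lambda\varphi(u)+(1-\lambda)\varphi(y)-\lambda(1-\lambda)\theta(\|u-y\|)\|u-y\| \tag{2.1}$$

for all $u,y\in E$ and $\lambda\in[0,1]$. Of the function $\theta$ we need only that it is nondecreasing, with $\theta(0)=0$ and $\theta(t)>0$ for $t>0$.

Subtracting $\varphi(y)$ in (2.1), dividing by $\lambda$, and letting $\lambda\to0$ gives

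$$\varphi(u)-\varphi(y)\ge\langle\nabla\varphi(y),u-y\rangle+\theta(\|u-y\|)\|u-y\|. \tag{2.2}$$

Adding the same inequality with $u$ and $y$ interchanged gives

$$\langle\nabla\varphi(u)-\nabla\varphi(y),u-y\rangle\ge2\theta(\|u-y\|)\|u-y\|. \tag{2.3}$$

Also, if a convex function $g$ has an $L$-Lipschitz gradient, then the gradient inequalities at $x$ and at $y$ yield

$$0\le g(y)-g(x)-\langle\nabla g(x),y-x\rangle\le\langle\nabla g(y)-\nabla g(x),y-x\rangle\le L\|y-x\|^2. \tag{2.4}$$

We take two facts from functional analysis (see, e.g., [3]). Every bounded sequence in $E$ has a weakly convergent subsequence. Closed convex sets are weakly closed, so continuous convex functions are weakly lower semicontinuous.

The following existence result is known (see [6, 13]); we include its proof.

**PROPOSITION 2.1.** *Suppose that (A1) and (B) hold. Let $\varepsilon>0$, and let $g:E\to\mathbb R$ be convex and continuously differentiable. Then $g+\varepsilon\varphi$ is bounded from below, has bounded sublevel sets, and has exactly one minimizer on each nonempty closed convex subset of $E$.*

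*Proof.* Let $\|e\|=1$. By (2.3), the derivative of $t\mapsto\varphi(te)$ is nondecreasing and gains at least $2\theta(1)$ on each interval of length one. For $t\ge0$, it is therefore at least $2\theta(1)(t-1)-\|\nabla\varphi(0)\|$. Integrating, and using $g(x)\ge g(0)+\langle\nabla g(0),x\rangle$, we find a constant $C$ such that

$$g(x)+\varepsilon\varphi(x)\ge\varepsilon\theta(1)\|x\|^2-C(1+\|x\|)\quad\forall x\in E.$$

This proves the first two assertions. A minimizing sequence in a closed convex set is thus bounded, and any weak subsequential limit of it is a minimizer. Uniqueness follows from strict convexity. □

We write $f_\varepsilon=f+\varepsilon\varphi$. Under (A1)–(A3), the set $D^*$ is nonempty, closed, and convex. By Proposition 2.1 with $g=0$, there is a unique solution $p$ of the problem

$$\min_{x\in D^*}\varphi(x). \tag{2.5}$$

## 3. Properties of the linearized problem

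Throughout this section, we assume (A1), (A2), and (B), and fix $\varepsilon>0$. For $x\in D$, let $y^\varepsilon(x)$ be the solution of

$$\min_{y\in D}\ \{\langle\nabla f(x),y\rangle+\varepsilon\varphi(y)\}, \tag{3.1}$$

which exists and is unique by Proposition 2.1. At $y=y^\varepsilon(x)$, the derivative of this objective along every feasible direction is nonnegative:

$$\langle\nabla f(x)+\varepsilon\nabla\varphi(y),u-y\rangle\ge0\quad\forall u\in D. \tag{3.2}$$

Our first estimate compares $y^\varepsilon(x)$ with an arbitrary feasible point.

**PROPOSITION 3.1.** *Let $x,u\in D$ and $y=y^\varepsilon(x)$. Then*

$$f_\varepsilon(y)+\varepsilon\theta(\|y-u\|)\|y-u\|\le f_\varepsilon(u)+L_f\|y-x\|^2. \tag{3.3}$$

*Proof.* Applying (2.2), (3.2), and (2.4) in turn, we have

$$\begin{aligned}
\varepsilon\bigl[\varphi(y)-\varphi(u)+\theta(\|y-u\|)\|y-u\|\bigr]
&\le\varepsilon\langle\nabla\varphi(y),y-u\rangle\\
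&\le\langle\nabla f(x),u-x\rangle-\langle\nabla f(x),y-x\rangle\\
&\le f(u)-f(y)+L_f\|y-x\|^2. \qquad\square
\end{aligned}$$

The second estimate concerns the line search. Fix $\alpha,\beta\in(0,1)$. Given $x\in D$, put

$$y=y^\varepsilon(x),\qquad d=y-x,\qquad \Delta=\varepsilon\langle\nabla\varphi(y)-\nabla\varphi(x),d\rangle.$$

The *step size at $x$* is the first number $\lambda$ in the list $1,\beta,\beta^2,\dots$ for which

$$f_\varepsilon(x+\lambda d)\le f_\varepsilon(x)-\alpha\lambda\Delta. \tag{3.4}$$

If $d=0$, the step size is $1$. The next proposition covers all other cases.

**PROPOSITION 3.2.** *For every $\tau>0$, there is $c>0$ with the following property. At each $x\in D$ with $\|d\|\ge\tau$, the step size $\lambda$ exists and satisfies $f_\varepsilon(x+\lambda d)\le f_\varepsilon(x)-c$.*

*Proof.* Put $\sigma=2\varepsilon\theta(\tau)$ and $L=L_f+\varepsilon L_\varphi$. By (2.3), $\Delta\ge\sigma\|d\|$. By (3.2) with $u=x$, $\langle\nabla f_\varepsilon(x),d\rangle\le-\Delta$. Hence (2.4) gives, for every $\lambda>0$,

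$$f_\varepsilon(x+\lambda d)-f_\varepsilon(x)\le-\lambda\Delta+L\lambda^2\|d\|^2\le-\lambda\Delta\Bigl(1-\frac{L\lambda\|d\|}{\sigma}\Bigr).$$

So (3.4) holds whenever $\lambda\|d\|\le\rho:=(1-\alpha)\sigma/L$, and the step size $\lambda$ exists. Either $\lambda=1$, or $\lambda/\beta$ was rejected and $\lambda\|d\|>\beta\rho$. In both cases $\lambda\|d\|\ge\min\{\tau,\beta\rho\}$, and therefore

$$\alpha\lambda\Delta\ge\alpha\sigma\min\{\tau,\beta\rho\}=:c. \qquad\square$$

## 4. Convergence of the descent method

For a fixed $\varepsilon>0$, the inner algorithm of [1] is as follows.

**ALGORITHM 4.1.** Start from $x^0\in D$ with $i=0$.

*Step 1.* Compute $y^i=y^\varepsilon(x^i)$ and $d^i=y^i-x^i$.

*Step 2.* Find the step size $\lambda_i$ at $x^i$ by (3.4). Put $x^{i+1}=x^i+\lambda_id^i$, increase $i$ by one, and return to Step 1.

The iterates remain in $D$ because $0<\lambda_i\le1$. We first recover [1, Theorem 4.1], although the main theorem will not depend on it.

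**THEOREM 4.1.** *Under (A1), (A2), and (B), the sequence $\{x^i\}$ of Algorithm 4.1 converges strongly to the minimizer $x^\varepsilon$ of $f_\varepsilon$ on $D$.*

*Proof.* The values $f_\varepsilon(x^i)$ are nonincreasing and bounded from below, so Proposition 3.2 forces $\|d^i\|\to0$. By (3.3) with $u=x^\varepsilon$,

$$\varepsilon\theta(\|y^i-x^\varepsilon\|)\|y^i-x^\varepsilon\|\le L_f\|d^i\|^2.$$

Thus $y^i\to x^\varepsilon$, and $x^i=y^i-d^i\to x^\varepsilon$. □

We now let the regularization parameter vary.

**Method.** Take $z^0\in D$ and positive sequences $\{\varepsilon_k\}$ and $\{\tau_k\}$ such that

$$\varepsilon_k\to0,\qquad \tau_k^2/\varepsilon_k\to0. \tag{4.1}$$

At stage $k=1,2,\dots$, run Algorithm 4.1 with $\varepsilon=\varepsilon_k$ from $x^0=z^{k-1}$. Stop at the first $i$ with $\|d^i\|\le\tau_k$, and put $z^k=x^i$.

The method of [1] is the case $\varepsilon_k\searrow0$ and $\tau_k=\varepsilon_k^{1+\delta}$ with $\delta>0$, which satisfies (4.1). The next theorem therefore contains [1, Theorem 4.2].

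**THEOREM 4.2.** *Suppose that (A1)–(A3), (B), and (4.1) hold. Then*

(i) *every stage of the method ends after finitely many steps;*

(ii) *$\{z^k\}$ converges strongly to the unique solution $p$ of (2.5).*

*Proof.* (i) By Proposition 3.2 with $\tau=\tau_k$, every step of stage $k$ lowers $f_{\varepsilon_k}$ by at least a fixed positive amount. By Proposition 2.1, this function is bounded from below.

(ii) Put $w^k=y^{\varepsilon_k}(z^k)$ and $r_k=\|w^k-p\|$. The stopping test gives $\|w^k-z^k\|\le\tau_k$, and $\tau_k\to0$ by (4.1). So it suffices to show that $r_k\to0$.

Apply (3.3) with $x=z^k$ and $u=p$, and divide by $\varepsilon_k$:

$$\frac{f(w^k)-f(p)}{\varepsilon_k}+\theta(r_k)r_k+\varphi(w^k)\le\varphi(p)+L_f\frac{\tau_k^2}{\varepsilon_k}. \tag{4.2}$$

The first two terms on the left are nonnegative, and the right side tends to $\varphi(p)$. By Proposition 2.1, $\varphi$ has bounded sublevel sets and is bounded from below. Hence $\{w^k\}$ is bounded and $f(w^k)-f(p)=O(\varepsilon_k)$.

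Suppose that $r_k\ge r>0$ along a subsequence. Passing to a further subsequence, we may assume that $w^k$ converges weakly to some $w\in D$. Weak lower semicontinuity and (4.2) give

$$f(w)\le f(p),\qquad \varphi(w)\le\varphi(p)-\theta(r)r.$$

Thus $w\in D^*$ and $\varphi(w)<\varphi(p)$, contrary to the definition of $p$. □

## 5. Conclusions

Under the hypotheses of [1], the convergence of the method follows from two estimates for the linearized problem: Proposition 3.2 makes each stage finite, and Proposition 3.1 identifies the strong limit. The error term in (3.3) is quadratic in the direction, whereas the error bound of [1, Proposition 3.3] is linear in it. For this reason, the tolerance $\varepsilon_k^{1+\delta}$ is admissible for every $\delta>-1/2$, and not only for $\delta>0$.
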